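# On the Exponential Value of Ranked Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform shows each participant a subset of $n$ items and records her $k$ favorites in order. It wants to predict the population's choice from every subset to within $\varepsilon$, with no assumption on the distribution of preferences. We determine how the cost depends on $k$, up to constants in the exponent and polynomial factors in $n$. Write $r=\ln(1/\varepsilon)$. If the display sets are fixed in advance, $\exp(\Theta(\min\{\sqrt{nr},nr/k\}))$ participants are necessary and sufficient. If responses may deviate slightly from a ranking model, the best adaptive survey costs $\exp(\Theta(\min\{n,nr/k\}))$, whereas every fixed survey costs $\exp(\Theta(n))$, even with lists covering a small constant fraction of the items. All lower bounds hold for mixtures of Feng and Tang's Reverse Major Index (RMJ) model with any fixed, known dispersion.

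## 1 Introduction

What does a platform gain by asking for a ranked list instead of a single choice? Feng and Tang [1] introduced the setting in which this question is natural. The platform selects a display set for each participant, who returns a top-$k$ list from that set. They found a Mallows-type model, based on the Reverse Major Index (RMJ), under which these *ranked choices* have closed-form probabilities. In their experiments, mixtures of this model trained on very few display sets predict well on unseen ones.

Such mixtures are attractive because they can approximate any population [1, 2]. However, the guarantees in [1] concern a single cluster. They leave open how many participants and display sets an arbitrary population requires, whether longer lists help, and whether smoothing by a Mallows-type kernel makes the problem easier. This paper studies these three questions.

**Summary of results and contributions.** A survey is either *fixed* in advance or *adaptive*. Responses are either *exact* or *misspecified*. In the latter case, their law on each display set may differ from that of the ranking model by $\eta$ in total variation. The table gives the logarithm of the optimal number of participants, up to an additive $O(\log n)$. It assumes that $\varepsilon$ and $(k+r)/n$ are below a small constant and that $\varepsilon^{O(1)}\le\eta\le\varepsilon/8$.

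| | Fixed design | Adaptive design |
|---|---|---|
| Exact | $\Theta(\min\{\sqrt{nr},\,nr/k\})$ (Theorem 1) | $O(r\sqrt{n/k})$ if $k\gtrsim(nr^2)^{1/3}$ (Theorem 4) |
| Misspecified | $\Theta(n)$ (Theorem 3) | $\Theta(\min\{n,\,nr/k\})$ (Theorem 2) |

For fixed small $\varepsilon$ and $\eta$, the table has four consequences.

- *List length divides the exponent.* Under misspecification, the optimal cost is $2^{\Theta(n/k)}$. For fixed designs with exact responses the same law holds, but only once $k$ exceeds $\sqrt n$. In both cases the cost is polynomial if and only if $k=\Omega(n/\log n)$.
- *Learning from single choices is fragile.* With $k=1$, a fixed design needs $2^{\Theta(\sqrt n)}$ exact responses. Any constant misspecification forces $2^{\Omega(n)}$ different display sets, even on an adaptive learner.
- *Adaptivity can give an exponential gain.* With $k=n/\log n$ and misspecified responses, an adaptive survey runs in polynomial time, while a fixed survey needs $2^{\Omega(n)}$ display sets.
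- *Smoothing changes only constants in these exponents.* Every lower bound holds for RMJ mixtures with any fixed dispersion $q<1$.

**Related literature.** The closest work concerns $k=1$. Chierichetti, Kumar and Tomkins [3] studied the reconstruction of arbitrary ranking-based choice models from queries. Chierichetti et al. [4] showed that display sets of size $\Theta(\sqrt n)$ are necessary and sufficient for constant accuracy. They also gave a learner of cost $\exp(\tilde O(\sqrt n))$, which [5] lists as the best known for general populations. Their lower bound caps the size of the display sets, and ours allow all sizes. For parametric models, Saha and Gopalan [6] showed that top-$k$ feedback saves a factor of $k$ when ranking under Plackett–Luce. Other positive results assume few, or frequent, preference types [7, 8]. We know of no earlier trade-off between list length and cost for arbitrary populations.

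We borrow three ideas. Lemmas 1 and 2 adapt the complex-analytic method of lossy population recovery [9, 10, 11]. Lemma 2 is essentially the hard instance of [10], while Lemma 1 adds the finite support and summable bias that ranked lists require. The deletion step in Lemma 4 goes back to the disjointness protocol of Babai, Frankl and Simon [12]. Diakonikolas, Kane and Ren [13] combine such a step with polynomial approximation to learn disjunctions, and Theorem 4 has the same two-level structure. Finally, hiding a signal in a parity is standard in statistical query lower bounds [14].

## 2 Ranked Choices from an Arbitrary Population

**Preliminary.** A *population* is a distribution $\lambda$ over rankings of $[n]$. A participant shown a nonempty set $S\subseteq[n]$ draws an independent ranking from $\lambda$ and reports the best $\min\{k,|S|\}$ items of $S$ in order. We write $\Pr^k_\lambda(\cdot|S)$ for the law of this list, and $\Pr_\lambda(\cdot|S)$ when $k=1$. Total variation distance is denoted by $\mathrm{TV}$.

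Throughout, $1\le k\le n$, $e^{-n}\le\varepsilon\le1/3$, and
$$r=\ln(1/\varepsilon),\qquad E_1=\min\{\sqrt{nr},\,nr/k\},\qquad E_2=\min\{n,\,nr/k\}.$$
Note that $1\le r\le E_1\le E_2$. The letter $C$ denotes a sufficiently large absolute constant.

**RMJ mixtures.** Fix $q\in[0,1)$ and put $\bar q=1-q$. Given a central ranking, number the items of $S$ as $1,\dots,|S|$ in central order. By [1, Theorem 4], the RMJ model gives the list $(i_1,\dots,i_k)$, for $k\le|S|$, the probability
$$q^{\,\sum_{j<k}(|S|-j)\mathbb I\{i_j>i_{j+1}\}+|\{i<i_k:\ i\text{ is not listed}\}|}\prod_{j=|S|-k+1}^{|S|}\frac{1-q}{1-q^j}.\tag{1}$$
In particular, the $i$th item is the first choice with probability
$$\frac{q^{i-1}}{1+q+\dots+q^{|S|-1}}.\tag{2}$$
Let $\lambda^q$ be the population obtained by drawing the central ranking from $\lambda$ and then sampling from the RMJ model. Let $\mathcal M_q$ be the class of all these mixtures. With the convention $0^0=1$, the class $\mathcal M_0$ contains every population.

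**The learning problem.** A *fixed design* selects its display sets, possibly at random, before seeing any response. An *adaptive* learner may use earlier responses. Costs are measured in the worst case. A learner is *$\varepsilon$-accurate* if, for every population, with probability at least $2/3$ its predictions satisfy
$$\|\hat P(\cdot|S)-\Pr\nolimits_\lambda(\cdot|S)\|_1\le\varepsilon\qquad\text{for all nonempty }S\subseteq[n].$$
It is also *$\eta$-robust* if this guarantee holds whenever the responses to each $S$ are drawn from a fixed law $\widetilde{\Pr}(\cdot|S)$, on lists of the same form, with
$$\mathrm{TV}\big(\widetilde{\Pr}(\cdot|S),\Pr\nolimits^k_\lambda(\cdot|S)\big)\le\eta.$$
Our lower bounds require these guarantees only on $\mathcal M_q$, with $q$ known.

**Discussion: exact vs. misspecified responses.** A ranking model excludes inattention and context effects. Robustness allows a fraction $\eta$ of participants to show such behavior. It also makes the number of *distinct* display sets a meaningful cost, because repeating one display set cannot remove an error of size $\eta$.

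## 3 Analysis of the Value of List Length

### 3.1 Fixed designs with exact responses

**Theorem 1.**

(a) *There is an $\varepsilon$-accurate fixed design with at most $ne^{CE_1}$ participants. Each prediction takes time $\mathrm{poly}(n)e^{CE_1}$.*

(b) *For every $q\in[0,1)$ there is $c>0$ with the following property. If $\varepsilon\le c$ and $k+r\le cn$, then every fixed design that is $\varepsilon$-accurate on $\mathcal M_q$ needs at least $e^{cE_1}$ participants.*

Thus lists shorter than $\sqrt{nr}$ improve the exponent by at most a constant factor. Beyond that length, the exponent falls in proportion to $1/k$.

**Proof outline and key intermediate results for Theorem 1.** Display each item independently with probability $1/D$. An item with $w$ members of $S$ above it is the best displayed member of $S$ with probability $D^{-1}(1-1/D)^w$. Up to normalization, this is (2) with dispersion $1-1/D$. A random display therefore applies the RMJ choice kernel to all sets $S$ at once. Reweighting the later positions of the list removes this smoothing.

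**Lemma 1** (Removing the smoothing). *Let $D\ge2$ be an integer and $\delta\in(0,1)$. Put $a=\lceil2\ln(8/\delta)\rceil$ and $d=(a+2)D$. There is an explicit real sequence $g$, supported on $\{0,\dots,d-1\}$, such that $p(w):=\mathbb E\,g(\mathrm{Bin}(w,1/D))$ satisfies*
$$\sum_j|g(j)|\le3^d,\qquad\sum_{w\ge0}\big|p(w)-\mathbb I\{w=0\}\big|\le\delta.$$

Removing the smoothing costs $e^{O(rD)}$. Lists of length about $n/D$ reveal the whole order of the display set. With shorter lists we use inclusion–exclusion, at an additional cost $e^{O(n/D)}$. Optimizing $D$ gives $E_1$.

For the lower bound, an unknown half of the items are decoys that occupy the top of every central ranking. A large display set fills the response with decoys. A small one sees only a thinned version of the signal, and thinning can nearly erase it. For $f(z)=\sum_jf_jz^j$, write $\|f\|_A=\sum_j|f_j|$.

**Lemma 2** (A signal erased by thinning). *For $\alpha>0$, let*
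$$\Delta(z)=\frac{(1-z)^2}{3\alpha+10}\exp\Big(-\alpha\frac{1+z}{1-z}\Big).$$
*For every $\rho\in(0,1]$, the function $\Delta_\rho(z)=\Delta(1-\rho+\rho z)$ satisfies $\|\Delta_\rho\|_A\le e^{-\alpha(1/\rho-1)}$.*

The next lemma transfers indistinguishability from central rankings to RMJ mixtures.

**Lemma 3** (Smoothed lists). *For populations $\lambda,\mu$, a display set $S$, and an integer $K\ge k$,*
$$\mathrm{TV}\big(\Pr\nolimits^k_{\lambda^q}(\cdot|S),\Pr\nolimits^k_{\mu^q}(\cdot|S)\big)\le\mathrm{TV}\big(\Pr\nolimits^K_\lambda(\cdot|S),\Pr\nolimits^K_\mu(\cdot|S)\big)+\mathbb I\{|S|>K\}\,\mathbb P(\mathrm{Bin}(K,\bar q)<k).$$

### 3.2 Misspecified responses

The weights in Lemma 1 amplify small model errors. The next theorem gives the cost of tolerating such errors, allowing any number of adaptive rounds.

**Theorem 2.** *Let $0<\eta\le\varepsilon/8$.*

(a) *There is an $\eta$-robust, $\varepsilon$-accurate adaptive learner with at most $n^3e^{CE_2}$ participants. The survey and each prediction take time $\mathrm{poly}(n)e^{CE_2}$.*

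(b) *For every $q\in[0,1)$ there is a constant $C_q$ with the following property. Put $\kappa=\eta^{C_q/r}$, and suppose that $\varepsilon\le1/C_q$ and $k+r\le\kappa n$. Every adaptive learner that is $\eta$-robust and $\varepsilon$-accurate on $\mathcal M_q$ needs at least $e^{\kappa E_2}$ distinct display sets. This holds even if it is told the entire response law of each set it displays.*

**Theorem 3.** *Under the hypotheses of Theorem 2(b), a fixed design needs at least $e^{\kappa n}$ distinct display sets.*

If $\eta\ge\varepsilon^{O(1)}$, then $\kappa$ is bounded below by a constant, and the two parts of Theorem 2 match. Theorem 3 is matched by displaying every set. The bounds also remain strong for much smaller $\eta$. For example, let $k=1$, $\varepsilon=1/\log n$ and $\eta=n^{-100}$. Then every adaptive learner needs $\exp(n^{1-o(1)})$ display sets.

**Proof outline and key intermediate results for Theorems 2 and 3.** Suppose that $S\subseteq V$. If a list from $V$ contains a member of $S$, then the first such member is the participant's choice from $S$. If lists from $V$ often miss $S$, then deleting a random list from $V$ has a fair chance of preserving $S$. The survey therefore starts from $[n]$, deletes reported lists until few items remain, and restarts many times.

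We state this argument in a form that we can reuse. Fix an integer $L\ge1$. A *probe* of $V$ is an experiment that returns a vector $\hat P_V(\cdot|S)$ for every nonempty $S\subseteq V$. If $|V|>L$, it also returns a distribution $\nu_V$ on the $L$-subsets of $V$. Define the missing mass $\hat m(V,S)=1-\sum_x\hat P_V(x|S)$. The outcome is *valid* if, for all nonempty $S\subseteq V$:

- **(P1)** $\|\hat P_V(\cdot|S)-\Pr_\lambda(\cdot|S)\|_1\le\hat m(V,S)+\varepsilon/2$.
- **(P2)** If $\hat m(V,S)>\varepsilon/2$, then $|V|>L$, and a draw from $\nu_V$ misses $S$ with probability at least $\varepsilon/8$.

**Lemma 4** (Deletion). *Suppose that each probe is valid with probability at least $1-2^{-n}/10$. Then $O(n^2(8/\varepsilon)^{n/L})$ adaptively chosen probes give an $\varepsilon$-accurate learner.*

For the lower bounds, the order of two special items encodes a parity of $\Theta(r)$ events concerning a hidden set $T$. A large display set keeps the special items out of the list. A small display set almost never contains enough of $T$ to reveal the parity.

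### 3.3 Adaptive designs with exact responses

The exponent $nr/k$ is optimal if the design is fixed or the responses are misspecified. When neither restriction applies, it can be improved.

**Theorem 4.** *If $k\ge C(nr^2)^{1/3}$, there is an $\varepsilon$-accurate adaptive learner with at most $n^3\exp(Cr\sqrt{n/k})$ participants.*

The proof uses Lemma 1 to build probes with $L$ of order $kD$, and balances their cost against the cost of deletion. For fixed small $\varepsilon$ and $k=n/\log^2n$, polynomially many participants suffice. Every fixed design needs $n^{\Omega(\log n)}$.

**Discussion: limitations.** We do not prove a lower bound matching Theorem 4. That theorem also bounds only the number of participants, since its learner solves an exponentially large linear program.

Our lower bounds are worst-case statements, and they do not exclude efficient learning with a constant number of clusters. Polynomially many clusters can already be hard. By Fact 3 below, sampling $O(n/\eta^2)$ central rankings approximates all single-choice laws of an RMJ mixture within $\eta$ in $\ell_1$. For $k=1$, an $\eta$-robust, $\varepsilon$-accurate learner for mixtures of that size is therefore $(\eta/2)$-robust and $2\varepsilon$-accurate on $\mathcal M_q$. For fixed small $\varepsilon$ and $\eta$, it needs $2^{\Omega(n)}$ display sets.

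## 4 Conclusions

For arbitrary populations, the length of a ranked choice controls the exponent of the survey cost. We determined this exponent for fixed designs and for adaptive designs that tolerate misspecification. The exponents have the same order after RMJ smoothing. A guarantee of good prediction from short lists on few display sets must therefore use more than the kernel, for example a small number of clusters. The optimal exponent for adaptive designs with exact responses remains open.

---

# Supplemental Material

We use three standard facts.

**Fact 1** (Chernoff bounds; see [15] for sampling without replacement). Let $X$ be binomial, or a sum of independent hypergeometric variables, with mean $\mu$. For $B>0$ and $\nu\ge\mu$,
$$\mathbb P(X\le\mu/2)\le e^{-\mu/8},\qquad\mathbb P(X\ge B)\le(e\mu/B)^B,\qquad\mathbb P(X\ge2\nu)\le e^{-\nu/3}.$$

**Fact 2.** If $f$ is analytic in the open unit disc, then $\|f\|_A\le|f(0)|+1.3\sup|f'|$. This follows from Cauchy–Schwarz, the bound $\sum j^2|f_j|^2\le\sup|f'|^2$, and $\pi/\sqrt6<1.3$.

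**Fact 3.** Suppose that one observation determines, for each $S\subseteq[n]$, a vector of dimension at most $|S|+1$ and $\ell_1$ norm at most $B$. With probability at least $1-2^{-n}/10$, averaging $O(nB^2/\delta^2)$ independent observations estimates all their means within $\delta$ in $\ell_1$. This follows from Hoeffding's inequality and a union bound over at most $2\cdot3^n$ pairs of a set and a sign vector.

## A Fixed Designs with Exact Responses (Theorem 1)

### A.1 Proofs of Intermediate Results (Lemmas 1 to 3)

**Proof of Lemma 1.** Put $b=1-1/D$ and
$$H(y)=y^{aD}\Big(\frac{1+y+\dots+y^{D-1}}{D}\Big)^2.$$
Define $g$ by
$$G(v)=\sum_jg(j)v^j=(1-b^2)\frac{1-H(y)}{1-y},\qquad y=b^2-b(1+b)v.$$

*Step 1: size.* The polynomial $H$ has degree below $d$ and nonnegative coefficients summing to one. Hence $(1-H(y))/(1-y)$ is a polynomial of degree below $d$ with coefficients in $[0,1]$. As a polynomial in $v$, $y$ has $\|y\|_A\le3$. Thus $g$ has the stated support, and $\sum_j|g(j)|\le\sum_{i<d}3^i\le3^d$.

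*Step 2: bias.* Substitute $v=z/(D(1-bz))$. Then
$$y=\frac{b(b-z)}{1-bz},\qquad1-y=\frac{1-b^2}{1-bz}.$$
Since $\sum_w\mathbb P(\mathrm{Bin}(w,1/D)=j)z^w=v^j/(1-bz)$, we get
$$\sum_wp(w)z^w=\frac{G(v)}{1-bz}=1-h(z),\qquad h(z):=H(y(z)).$$
It remains to show that $\|h\|_A\le\delta$.

Write $Y=y^D$ and $\omega=(1-bz)/(1+b)$, so that $h=Y^a(1-Y)^2\omega^2$. On $|z|=1$ we have $|y|=b$ and $|y'|=b(1-b^2)/|1-bz|^2$. Therefore
$$|Y|\le e^{-1},\qquad|\omega|\le1,\qquad|\omega'|\le\tfrac12,\qquad|Y'\omega^2|=\frac{b^D}{1+b}\le e^{-1}.$$
Using $(1+1/e)^2<2$ and the product rule gives $|h|\le2e^{-a}$ and $|h'|\le(2a+4)e^{-a}$. These bounds extend to the disc by the maximum principle. Fact 2 now gives
$$\|h\|_A\le(3a+8)e^{-a}\le8e^{-a/2}\le\delta.\qquad\square$$

**Proof of Lemma 2.** Let $|z|<1$ and $u=1-\rho+\rho z$. Then
$$\operatorname{Re}\frac{1+u}{1-u}=\frac2\rho\operatorname{Re}\frac1{1-z}-1\ge\frac1\rho-1.$$
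Also,
$$\Delta'(u)=-\frac{2(1-u)+2\alpha}{3\alpha+10}\exp\Big(-\alpha\frac{1+u}{1-u}\Big).$$
By Fact 2,
$$\|\Delta_\rho\|_A\le\frac{4+1.3(4+2\alpha)}{3\alpha+10}\,e^{-\alpha(1/\rho-1)}\le e^{-\alpha(1/\rho-1)}.\qquad\square$$

**Proof of Lemma 3.** By (1), the response law depends on the central ranking only through its restriction to $S$. If $|S|\le K$, the top-$K$ list is this restriction, and the claim follows by data processing.

Suppose that $|S|>K$. Formula (1) gives each list $i_1<\dots<i_k\le K$ probability at least $\bar q^{\,k}q^{i_k-k}$. This is the probability that Bernoulli$(\bar q)$ trials have their first $k$ successes at $i_1,\dots,i_k$. These lower bounds sum to $\mathbb P(\mathrm{Bin}(K,\bar q)\ge k)$. With this probability, which does not depend on the central ranking, the response can be generated from the central top-$K$ list alone. An optimal coupling of the two top-$K$ lists proves the claim. $\square$

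### A.2 Putting Things Together for Theorem 1

**Proof of Theorem 1(a).** Take $g$ from Lemma 1 with $\delta=\varepsilon/4$ and a value of $D$ chosen below.

*Step 1: an ideal estimator.* Let $R$ contain each item independently with probability $1/D$. Let $U_x$ be the set of items that the participant prefers to $x$. For $x\in S$, define
$$\Phi_S(x)=D\,\mathbb I\{x\in R\}\,g(|U_x\cap S\cap R|).$$
The arguments of $g$ are distinct for $x\in S\cap R$, so $\|\Phi_S\|_1\le D3^d$. Given the ranking, $\Phi_S(x)$ has mean $p(|U_x\cap S|)$. The numbers $|U_x\cap S|$ run through $0,\dots,|S|-1$. Hence $\|\mathbb E\Phi_S-\Pr_\lambda(\cdot|S)\|_1\le\delta$.

Let $M=\lceil6n/D\rceil+3d$, and replace $\Phi_S$ by zero when $|R|>M$. By Fact 1 and $d\ge a+D$, this changes the mean by at most $D3^d2^{-M}\le D2^{-d}\le\delta$. The total bias is at most $\varepsilon/2$.

*Step 2: long lists.* Suppose that $k\ge C_0\sqrt{nr}$ for a large absolute constant $C_0$. Choose $D=\lceil12n/k\rceil$. Then $d=O(nr/k)$ and $M\le k$. When $|R|\le M$, displaying $R$ reveals its full order and determines every $\Phi_S$. These vectors have norm $e^{O(E_1)}$.

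*Step 3: short lists.* Otherwise choose $D=\lceil\sqrt{n/r}\rceil+1$, so that $d,M=O(\sqrt{nr})=O(E_1)$. Fix $R$ with $|R|\le M$. For $x\in R\cap S$ and $Z\subseteq R\setminus\{x\}$, put
$$f_x(Z)=\sum_{Z\subseteq Y\subseteq R\setminus\{x\}}(-1)^{|Y\setminus Z|}\,D\,g(|Y\cap S|).$$
We have $\Pr_\lambda(x|R\setminus Z)=\mathbb P(U_x\cap R\subseteq Z)$. Möbius inversion therefore gives
$$\mathbb E[\Phi_S(x)\mid R]=\sum_{Z\subseteq R\setminus\{x\}}f_x(Z)\Pr\nolimits_\lambda(x|R\setminus Z).$$
Draw $Z$ uniformly from the subsets of $R$ and display $R\setminus Z$. If the first choice is some $x\in S$, record the vector with $2^{|R|}f_x(Z)$ in coordinate $x$ and zero elsewhere. In all other cases, including $Z=R$ and $|R|>M$, record zero. This vector has mean $\mathbb E\Phi_S$ and norm at most $4^MD3^d=e^{O(E_1)}$.

In both cases, the display sets depend neither on $S$ nor on earlier responses. By Fact 3, $ne^{O(E_1)}$ observations make the sampling error at most $\varepsilon/2$ for all $S$. Evaluating the formulas directly gives the time bound. $\square$

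**Proof of Theorem 1(b).** Take $\Delta(z)=\sum_w\Delta_wz^w$ from Lemma 2 with $\alpha=\bar qr/8$. Its coefficients are real. They satisfy $\sum_w|\Delta_w|\le1$ and $\sum_w\Delta_w=\lim_{z\uparrow1}\Delta(z)=0$. Hence
$$\mu_\pm(w)=2\max\{\pm\Delta_w,0\}+(1-\|\Delta\|_A)\mathbb I\{w=0\}$$
are probability distributions, and $\mu_+(w)-\mu_-(w)=2\Delta_w$.

Fix an item $x$. Let $T$ be a uniformly random set of $t=\lfloor(n-1)/2\rfloor$ other items, and let $A=[n]\setminus(T\cup\{x\})$. Given $T$, define $\lambda_\pm$ as follows. Draw $w\sim\mu_\pm$, make $w$ independent uniform draws from $T$, and let $U$ be the set of items drawn. Rank the blocks
$$A,\quad U,\quad\{x\},\quad T\setminus U$$
from best to worst, using index order within each block.

*Step 1: the predictions must differ.* Mark each item of $T$ independently with probability $q$, and let $F$ be the fraction marked. Computing in two ways the probability that all of $U$ is marked gives $\mathbb E[q^{|U|}\mid w]=\mathbb EF^w$. By (2), the probabilities of choosing $x$ from $T\cup\{x\}$ under $\lambda_+^q$ and $\lambda_-^q$ differ by
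$$\frac{2\,\mathbb E\Delta(F)}{1+q+\dots+q^t}.$$
The function $\Delta$ is nonnegative and decreasing on $[0,1]$. Markov's inequality gives $\mathbb P(F\le1-\bar q/2)\ge\bar q/2$. The difference is therefore at least
$$\bar q^{\,2}\Delta(1-\bar q/2)\ge\frac{\bar q^{\,4}}{40}e^{-4\alpha/\bar q}=\frac{\bar q^{\,4}\sqrt\varepsilon}{40}>2\varepsilon$$
for small $c$. Thus, for each $T$, the two laws of an accurate learner's data are at total variation distance at least $1/3$.

*Step 2: one response reveals little.* Let $M=\lceil8(k+\sqrt{nr})/\bar q\rceil$. For small $c$ we have $M\le t/2$. Fix a display set $S$, and let $\tau(S,T)$ be the total variation distance between its two response laws.

Suppose that $|S\setminus\{x\}|\le M$. Choose an $M$-subset of $T$ containing $S\cap T$. The law of the central order on $S$ depends on $w$ only through the number of draws in this subset. That number is $\mathrm{Bin}(w,M/t)$, so its two generating functions differ by $2\Delta(1-M/t+Mz/t)$. Lemma 2, and Lemma 3 with $K=n$, give
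$$\tau(S,T)\le e^{-\alpha t/(2M)}.$$

Suppose instead that $|S\setminus\{x\}|>M$, and put $K=\lceil M/4\rceil$. By Fact 1, $|S\cap A|\ge K$ except with probability $e^{-M/16}$ over $T$. When $|S\cap A|\ge K$, the central top-$K$ lists coincide. Since $\bar qK\ge2k$, Lemma 3 then gives $\tau(S,T)\le e^{-\bar qM/32}$.

Both $M$ and $\alpha t/M$ are at least a constant multiple of $E_1$, with a constant depending on $q$. Hence $\mathbb E_T\tau(S,T)\le2e^{-c'E_1}$ for every $S$, where $c'=c'(q)>0$.

*Step 3: summing over participants.* A fixed design is independent of $T$, and its responses are conditionally independent. With $N$ participants, Steps 1 and 2 give $1/3\le2Ne^{-c'E_1}$. Since $E_1\ge\ln(1/c)$, this implies $N\ge e^{cE_1}$ for small enough $c$. $\square$

## B Misspecified Responses (Theorems 2 and 3)

### B.1 The Upper Bound

**Proof of Lemma 4.** For the analysis, draw the outcomes of all probes in advance. They are all valid with probability at least $9/10$. Condition on such outcomes. The learner performs a probe only when it first visits the corresponding set.

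A *run* starts at $V=[n]$. While $|V|>L$, it deletes from $V$ an independent draw from $\nu_V$. Every visited set is probed, including the last, and a run visits at most $n$ sets.

Say that $V$ *settles* $S$ if $S\subseteq V$ and $\hat m(V,S)\le\varepsilon/2$. In that case, (P1) shows that $\hat P_V(\cdot|S)$ has error at most $\varepsilon$.

Put $\gamma=\varepsilon/8$. If $V\supseteq S$ does not settle $S$, then by (P2) the run continues, and its next set contains $S$ with probability at least $\gamma$. By induction on $|V|$, a run from $V\supseteq S$ settles $S$ with probability at least $\gamma^{|V|/L}$.

Perform $\lceil(n+2)\gamma^{-n/L}\rceil$ runs. The probability that some $S$ is never settled is at most $2^ne^{-n-2}<1/7$. For each $S$, predict with any visited set that settles it. The total failure probability is below $1/3$. $\square$

**Proof of Theorem 2(a).** If $k\le r$, display every set $O(n/\varepsilon^2)$ times and report the empirical first choices. By Fact 3, the error is at most $2\eta+\varepsilon/2\le\varepsilon$. The cost is $ne^{O(n)}$.

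If $k>r$, take $L=k$. Probe $V$ by displaying it $O(n/\varepsilon^2)$ times. Let $\hat P_V(x|S)$ be the fraction of lists whose first member of $S$ is $x$. Let $\nu_V$ be the empirical distribution of the set of listed items. Then $\hat m(V,S)$ is the fraction of lists that miss $S$. It is zero when $|V|\le k$, so (P2) holds.

Let $P_V(\cdot|S)$ and $m(V,S)$ be the corresponding probabilities under $\Pr^k_\lambda(\cdot|V)$. We have $P_V(x|S)\le\Pr_\lambda(x|S)$ for each $x$, so
$$\|P_V(\cdot|S)-\Pr\nolimits_\lambda(\cdot|S)\|_1=m(V,S).$$
By Fact 3 and the definition of robustness, with the probability required in Lemma 4,
$$\|\hat P_V(\cdot|S)-P_V(\cdot|S)\|_1+|\hat m(V,S)-m(V,S)|\le2\eta+\varepsilon/4\le\varepsilon/2$$
for all $S$. This gives (P1). Lemma 4 now uses $O(n^3\varepsilon^{-2}(8/\varepsilon)^{n/k})$ participants. A prediction requires one pass through the stored lists. $\square$

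### B.2 Overview of the Lower Bound Construction

Assume the hypotheses of Theorem 2(b), with $C_q$ large. Set
$$\ell=\Big\lfloor\frac{r}{2\ln(2/\bar q)}\Big\rfloor,\quad m=\Big\lfloor\frac{n-2}{\ell}\Big\rfloor,\quad\beta=\eta^{1/\ell},\quad K=\Big\lceil\frac{2k+8\ln(2/\eta)}{\bar q}\Big\rceil.$$
Then $1\le\ell\le r\le n/8$, $m\ge2$ and $\ell m\ge n/2$.

Write $\zeta=\eta^{1/r}\le1/e$, so that $\kappa=\zeta^{C_q}$. Any constant factor can be absorbed into a power of $\zeta$. Since $\ln(1/\eta)\le r/\zeta$ and $\ell\ge r/(4\ln(2/\bar q))$, there is $C_1=C_1(q)$ such that
$$\beta\ge\zeta^{C_1},\qquad\ell\ge\zeta^{C_1}r,\qquad K\le\zeta^{-C_1}(k+r).\tag{3}$$

Fix two items $x,x'$ and disjoint groups $G_1,\dots,G_\ell$, each containing $m$ other items. Let $G$ be their union. For an integer $1\le t\le m$, choose $t$-subsets $T_j\subseteq G_j$ and put $T=\bigcup_jT_j$. Also fix a set $A\subseteq G\setminus T$.

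Let $U$ contain each item of $G$ independently with probability $\theta=1-2^{-1/t}\ge1/(2t)$. Put $\xi_j=1$ if $U\cap T_j=\emptyset$, and $\xi_j=-1$ otherwise. The $\xi_j$ are independent uniform signs.

Rank $A\cup U$ first, then $x$ and $x'$, and then the remaining items. Use index order in the first and last blocks. Place $x$ above $x'$ exactly when a sign $\sigma$ equals $1$. We consider three populations:

- Under $\lambda_+$, $\sigma=\prod_j\xi_j$.
- Under $\lambda_-$, $\sigma=-\prod_j\xi_j$.
- Under $\lambda_0$, $\sigma$ is an independent uniform sign.

**Lemma 5.** *Put $B=\beta t\ell/2$.*

(i) *The probabilities of choosing $x$ from $T\cup\{x,x'\}$ under $\lambda_+^q$ and $\lambda_-^q$ differ by more than $2\varepsilon$.*

(ii) *If $|S\cap T|\le B$ or $\mathbb P(|(A\cup U)\cap S|<K)\le\eta$, then*
$$\mathrm{TV}\big(\Pr\nolimits^k_{\lambda_\pm^q}(\cdot|S),\Pr\nolimits^k_{\lambda_0^q}(\cdot|S)\big)\le\eta.$$

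### B.3 Main Body of the Proofs

In both proofs, the sets $T_j$ are independent and uniformly random.

**Proof of Theorem 2(b).** Take $A=\emptyset$, so that $\lambda_0$ does not depend on $T$. Let
$$t=\Big\lfloor\frac{\beta\ell m}{60K}\Big\rfloor.$$
By (3) and $k+r\le\kappa n$, we have $t\ge1$ when $C_q$ is large. Also $t\le m$, because $K\ge\ell$. Using (3) again, there is $C_2=C_2(q)$ such that, for $C_q\ge C_2+2$,
$$B\ge\zeta^{C_2}\frac{nr}{k+r}\ge2\kappa E_2.\tag{4}$$

Call $S$ *revealing* if neither condition in Lemma 5(ii) holds. If $|S\cap G|\ge4tK$, then $\mathbb E|U\cap S|\ge2K$. Fact 1 gives $\mathbb P(|U\cap S|<K)\le e^{-K/4}\le\eta$, so $S$ is not revealing. If $|S\cap G|<4tK$, then
$$\mathbb E_T|S\cap T|\le\frac{4t^2K}{m}\le\frac B{e^2}.$$
By Fact 1, any fixed $S$ is therefore revealing with probability at most $e^{-B}$.

For the population $\lambda_\pm^q$, answer revealing sets with the true law, and answer all other sets with the law under $\lambda_0^q$. Lemma 5(ii) shows that these responses are admissible.

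Consider a learner that uses at most $J$ distinct display sets, and run it on $\lambda_0^q$. This run is independent of $T$, so it displays a revealing set with probability at most $Je^{-B}$. If it does not, the runs on both alternatives can be coupled to coincide with it. By Lemma 5(i), the common output is accurate for at most one alternative.

Averaging over $T$ and the sign gives $2/3\le1/2+Je^{-B}$, so $J\ge e^B/6$. The hypotheses imply $\kappa E_2\ge r\ge\ln6$. Together with (4), this gives $J\ge e^{\kappa E_2}$. The argument is unchanged if each query returns the entire response law. $\square$

**Proof of Theorem 3.** Take $t=\lfloor m/2\rfloor$ and $A=G\setminus T$. Then $B\ge\beta n/12$. By (3), for large $C_q$,
$$K\le B/4,\qquad B/16\ge2\kappa n.$$

A revealing set must satisfy $|S\cap G|>B$ and $|S\cap A|<K$. For a fixed $S$ with $|S\cap G|>B$, we have $\mathbb E_T|S\cap A|\ge B/2$. By Fact 1, it is revealing with probability at most $e^{-B/16}$.

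Define the responses as in the previous proof. A fixed design with $J$ distinct sets is independent of $T$. It therefore contains a revealing set with probability at most $Je^{-B/16}$. If it contains none, its data have the same law under both signs. Hence $2/3\le1/2+Je^{-B/16}$. Since $\kappa n\ge r\ge\ln6$, we obtain $J\ge e^{\kappa n}$. $\square$

### B.4 Proof of the Auxiliary Result (Lemma 5)

**Proof of Lemma 5.** (i) In the central ranking, exactly $|U\cap T|+\mathbb I\{\sigma=-1\}$ items of $T\cup\{x,x'\}$ precede $x$. By (2) and independence of the groups, the difference in question equals
$$\frac{\bar q}{1+q+\dots+q^{|T|+1}}\prod_{j=1}^{\ell}\mathbb E\big[\xi_j\,q^{|U\cap T_j|}\big].$$
Each factor in the product is at least $1/2-q/2$. The difference is thus at least $\bar q^{\,2}(\bar q/2)^\ell\ge\bar q^{\,2}\sqrt\varepsilon$, which exceeds $2\varepsilon$ when $C_q$ is large.

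(ii) The central top-$K$ list on $S$ is a function of $(U\cap S,\sigma)$. It does not depend on $\sigma$ when $|(A\cup U)\cap S|\ge K$. Its laws under $\lambda_\pm$ and $\lambda_0$ therefore have total variation distance at most
$$\frac12\,\mathbb E\Big[\mathbb I\{|(A\cup U)\cap S|<K\}\prod_j\big|\mathbb E[\xi_j\mid U\cap S\cap T_j]\big|\Big].\tag{5}$$

The $j$th conditional expectation equals $-1$ if $U\cap S\cap T_j\ne\emptyset$, and is nonnegative otherwise. It has mean zero, so its mean absolute value is
$$2\big(1-2^{-|S\cap T_j|/t}\big)\le\frac{2|S\cap T_j|}{t}.$$
By independence and the AM–GM inequality, the product in (5) has mean at most $(2|S\cap T|/(t\ell))^\ell$. If $|S\cap T|\le B$, this is at most $\beta^\ell=\eta$. The product is also at most one pointwise. Hence either hypothesis makes (5) at most $\eta/2$.

Finally, Fact 1 gives $\mathbb P(\mathrm{Bin}(K,\bar q)<k)\le e^{-\bar qK/8}\le\eta/2$. Lemma 3 completes the proof. $\square$

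## C Adaptive Designs with Exact Responses (Theorem 4)

**Proof of Theorem 4.** Apply Lemma 1 with $\delta=\varepsilon/8$ and $D=\lceil\sqrt{n/k}\rceil+1$. Then $d=O(r\sqrt{n/k})$, and the hypothesis on $k$ gives $k\ge3d$. We construct probes with $L=\lfloor kD/4\rfloor\ge kD/8$.

*Step 1: estimating the effect of a longer list.* To probe $V$, display a random subset $R\subseteq V$ containing each item independently with probability $1/D$. For $x\in S\subseteq V$, define
$$\Phi_S(x)=D\,\mathbb I\{x\in R\}\,g(|U_x\cap R\cap S|)\,\mathbb I\{|(U_x\cap R)\setminus S|<k/2\},$$
where $U_x$ is again the set of items preferred to $x$. If $\Phi_S(x)\neq0$, then $|U_x\cap R|<d+k/2<k$. The top-$k$ list therefore determines $\Phi_S$.

Let $\vartheta(u)=\mathbb P(\mathrm{Bin}(u,1/D)<k/2)$. The three random factors above depend on disjoint sets of inclusion decisions. Given the ranking, the mean of $\Phi_S(x)$ is thus
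$$p(|U_x\cap S|)\,\vartheta(|(U_x\cap V)\setminus S|).$$
Let $u_S$ be the number of items of $V$ ranked above every item of $S$. For any population $\mu$, define
$$m_\mu(V,S)=\mathbb E_\mu[1-\vartheta(u_S)].$$
Also put
$$P_V(x|S)=\mathbb E_\lambda\big[\mathbb I\{x\text{ is best in }S\}\,\vartheta(u_S)\big].$$
Then $\|P_V(\cdot|S)-\Pr_\lambda(\cdot|S)\|_1=m_\lambda(V,S)$. Lemma 1 gives $\|\mathbb E\Phi_S-P_V(\cdot|S)\|_1\le\delta$ and $\|\Phi_S\|_1\le D3^d$.

Let $\hat P_V(\cdot|S)$ be the average of $ne^{O(rD)}$ independent copies of $\Phi_S$. By Fact 3, with the probability required in Lemma 4, all $S$ satisfy
$$\|\hat P_V(\cdot|S)-P_V(\cdot|S)\|_1\le2\delta,\qquad|\hat m(V,S)-m_\lambda(V,S)|\le2\delta.\tag{6}$$
Since $4\delta=\varepsilon/2$, this gives (P1).

*Step 2: choosing what to delete.* Find a population $\mu$ with $|m_\mu(V,S)-\hat m(V,S)|\le2\delta$ for all nonempty $S\subseteq V$. This is a linear feasibility problem, and $\lambda$ is a solution when (6) holds. If there is no solution, choose $\mu$ arbitrarily. When $|V|>L$, let $\nu_V$ be the law of the best $L$ items of $V$ under $\mu$.

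By Fact 1, $1-\vartheta(L)\le e^{-k/12}\le e^{-a/2}\le\delta$. Since $\vartheta$ is nonincreasing,
$$m_\mu(V,S)\le\mathbb P_\mu(u_S\ge L)+\delta.$$
Suppose that (6) holds and $\hat m(V,S)>\varepsilon/2$. Then $\mathbb P_\mu(u_S\ge L)\ge\varepsilon/2-3\delta=\varepsilon/8$. The event $u_S\ge L$ requires $|V|>L$, and it says that the best $L$ items of $V$ miss $S$. This gives (P2).

*Step 3: the total cost.* By Lemma 4, the number of participants is at most
$$O\big(n^2(8/\varepsilon)^{8n/(kD)}\big)\cdot ne^{O(rD)}=n^3\exp\big(O(r\sqrt{n/k})\big).\qquad\square$$
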